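# How Correlated Can an Unbiased Simulator Rollout Be? Tight Rates for Multi-Fidelity Policy Gradients in Deadbeat-Controllable, Mixing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity policy gradients (MFPG) pair each rollout of a target environment with a correlated simulator rollout, obtained by sharing action noise. The two rollouts can drift apart, and resetting one to the other introduces bias. We determine how much correlation an unbiased pairing can retain, as a function of the one-step dynamics gap $\epsilon$ and the horizon $T$. We assume a deterministic Lipschitz simulator that admits a deadbeat controller, a regular full-support policy, and a uniformly mixing target. The closed loop may be chaotic.

We construct a sampler that turns a target rollout into a simulator rollout with *exactly* the right distribution, without knowing the target dynamics. The two rollouts stay within $O(\epsilon)$ at all times, in $L^4$ in general and almost surely for compact action spaces. The remaining gradient variance is $O(\epsilon^2/T)$, which is minimax optimal among all estimators, biased or not.

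The sampler looks ahead along the target rollout, and this is necessary. In one smooth example with $T\gg\log(1/\epsilon)$, shared noise gives vanishing correlation, and *every* sampler that couples the rollouts one step at a time leaves variance $\Omega(\epsilon/T)$, even if it knows both environments. This bound is also tight. The results concern statistical efficiency and treat computation with the simulator as free.

## 1 Introduction

Reinforcement learning on hardware is limited by the cost of data, while approximate simulators are cheap. The MFPG framework of Liu et al. (2026a) uses a simulator rollout as a control variate for each target rollout. If the two gradient samples have correlation $\rho$, the variance falls by the factor $1-\rho^2$. The benefit therefore depends on how the pair is sampled.

MFPG feeds the same action noise to both rollouts. Unstable dynamics then amplify even a small dynamics gap. Liu et al. (2026a, Appendix D) observe that periodically resetting the simulator to the target state strengthens correlation but can bias the gradient, and they ask for unbiased mechanisms that give higher correlation. A follow-up adopts the resets and accepts the potential bias (Liu et al., 2026b).

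We answer this question with matching upper and lower bounds. Our setting is a deterministic, deadbeat-controllable simulator, a regular full-support policy, and a mixing target with gap $\epsilon$ (Assumptions 1–4). We make no contraction assumption. There are three findings.

i) **Correlation need not be paid for with bias.** An exactly distributed simulator rollout can follow the target rollout to within $O(\epsilon)$, uniformly in the horizon. It leaves variance $O(\epsilon^2/T)$ (Theorem 1).

ii) **No per-step reparameterization achieves this.** Once $T\gtrsim\log(1/\epsilon)$, the best worst-case variance of samplers that couple one step at a time is $\Theta(\epsilon/T)$. In the hard example, the correlation under shared noise is only $O(\log(1/\epsilon)/T)$ (Theorem 2).

iii) **No further improvement is possible.** Every estimator that uses $N$ target rollouts has worst-case mean squared error $\Omega(\epsilon^2/(NT))$ (Theorem 3).

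In the example of ii), over long horizons, shared noise thus saves essentially no target data. The best step-by-step sampler saves a factor of order $1/\epsilon$, and looking ahead saves a factor of order at least $1/\epsilon^2$.

## 2 Related Work

Three lines of work are closest to ours: (i) simulator-based control variates, (ii) couplings of nearby dynamical systems, and (iii) couplings that anticipate.

**Simulator-based control variates.** Liu et al. (2026b) analyze the bias caused by resets. They show that also resetting the rollouts used to estimate the simulator mean removes the bias but leaves part of the variance irreducible. Hemo et al. (2026) pair single transitions in temporal-difference learning, and obtain unbiasedness given the occupancy ratio. Trajectory-wise and doubly robust estimators (Cheng et al., 2020; Huang & Jiang, 2020) subtract terms built from a model's value functions. They are not rollout samplers, so Theorem 2 does not restrict them, but Theorem 3 does.

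**Couplings of nearby dynamical systems.** Rudolf & Schweizer (2018) compare the time marginals of perturbed Markov chains. Biswas & Mackey (2021) bound the distance between coupled chains under contraction. Johndrow & Mattingly (2017) repeatedly couple and decouple uniformly ergodic chains, and Theorem 2(a) adapts their idea.

For chaotic diffusions, Fang & Giles (2019) pull the paths together with a spring and correct by likelihood ratios. Their variance bound grows linearly in the horizon. Transport inequalities on path space (Djellout et al., 2004) give unweighted couplings, but these depend on both laws. Deterministic shadowing finds a nearby orbit, which may have the wrong statistics (Chandramoorthy & Wang, 2021). Our rollout needs no weight, no contraction, and no knowledge of the target's law.

**Couplings that anticipate.** Step-by-step couplings are also called co-adapted or bicausal (Backhoff et al., 2017). Anticipation is known to help in coalescence problems (Hayes & Vigoda, 2003; Banerjee & Kendall, 2016), and Hairer & Mattingly (2006) use non-adapted noise perturbations to control unstable directions. We separate the two classes by their order of variance reduction.

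We borrow two further ideas. One is splitting with retrospective regeneration marks (Nummelin, 1978; Mykland et al., 1995). The other is routing mass one coordinate at a time, as in canonical-path arguments (Berger et al., 2005).

## 3 Preliminaries

**Environments.** States lie in a Polish metric space $(S,d)$. The action space $A$ is a product of $m$ factors, each either $\mathbb R$ or the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $|y|$ for the distance from $y\in A$ to $0$. Let $\nu$ be the product density that is standard normal on the lines and uniform on the circles.

The simulator is deterministic, with transition map $f(s,a)$. The target is an unknown Markov decision process. The two share the initial distribution and the reward $r$. We fix a policy $\pi_\theta$, and denote target and simulator rollouts by $\tau^h=(s_t,a_t)_t$ and $\tau^l=(s'_t,a'_t)_t$.

**Policy gradients.** Let $\psi=\nabla_\theta\log\pi_\theta$ and fix $\gamma\in[0,1)$. The REINFORCE sample used by MFPG is
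$$g(\tau)=\frac1T\sum_{t=0}^{T-1}G_t\,\psi(s_t,a_t),\qquad G_t=\sum_{u=t}^{T-1}\gamma^{u-t}r(s_u,a_u).$$
Put $g^h=g(\tau^h)$ and $g^l=g(\tau^l)$. MFPG estimates $\mathbb E g^h$ by averaging $g^h+c(g^l-\mathbb E g^l)$. Since simulation is free, we treat $\mathbb E g^l$ as known.

For vectors, $\mathrm{Var}$ and $\mathrm{Cov}$ denote traces, and $\rho$ is the resulting correlation of $g^h$ and $g^l$. Thus
$$\min_{c\in\mathbb R}\mathrm{Var}(g^h+cg^l)=(1-\rho^2)\mathrm{Var}(g^h).$$

**Samplers.** A *sampler* produces a pair $(\tau^h,\tau^l)$ with the correct marginal laws, so that MFPG is unbiased for every fixed $c$. It is *stepwise* if there is a filtration $(\mathcal G_t)$ such that:

- both histories up to $s_t$ and $s'_t$ are $\mathcal G_t$-measurable;
- given $\mathcal G_t$, each of $(a_t,s_{t+1})$ and $(a'_t,s'_{t+1})$ has the law prescribed by the policy and its own environment.

This covers every reparameterization $a_t=\pi_\theta(s_t,\omega_t)$ with fresh shared noise $\omega_t$. It also covers per-step maximal, reflection and optimal-transport couplings, including those that depend on both histories and on the target dynamics.

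**Assumptions on the simulator and the policy.** Fix positive integers $K$ and $L$.

**Assumption 1 (Deadbeat Simulator).** There is a $K$-Lipschitz feedback $k:S\to A$ such that $F(s,y):=f(s,k(s)+y)$ is $K$-Lipschitz, and the state after $L$ steps of $F$ depends only on the $L$ values of $y$, not on the starting state.

We call $y=a-k(s)$ the *input*. The feedback only changes coordinates and is not imposed on the agent. We regard $r$ and $\psi$ as functions of $(s,y)$, and put $p(y\mid s)=\pi_\theta(k(s)+y\mid s)$.

**Assumption 2 (Regular Policy and Reward).** For all $s,s',y,y'$,
$$\Big|\log\frac{p(y\mid s)}{\nu(y)}\Big|\le K(1+|y|),\qquad \Big|\log\frac{p(y\mid s)}{p(y\mid s')}\Big|\le K(1+|y|)\,d(s,s'),\tag{1}$$
$$|\psi(s,y)|\le K(1+|y|),\qquad|\psi(s,y)-\psi(s',y')|\le K(1+|y|)\big(d(s,s')+|y-y'|\big).$$
The reward is bounded by $K$ and is $K$-Lipschitz.

For example, take $f(s,a)=f_0(s)+a$ on $\mathbb R^m$ with $f_0$ Lipschitz, a bounded Lipschitz reward, and the Gaussian policy $\mathcal N(\mu_\theta(s),I)$. Both assumptions hold with $k=-f_0$ if $f_0+\mu_\theta$ and $\nabla_\theta\mu_\theta$ are bounded and Lipschitz. The Lipschitz constants may be large.

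A second-order example is the kicked pendulum $(x,v)\mapsto(x+v,\ v+\lambda\sin x+a)$ on $\mathbb T^2$ with a smooth wrapped Gaussian policy. Here $k=-(x+2v+\lambda\sin x)$ and $L=2$.

Throughout, $C<\infty$ and $\kappa\in(0,1)$ depend only on $K,L,m,\gamma$ and may change between lines. They never depend on $\epsilon$, $T$, or the dimension of $\theta$.

## 4 The Shadowing Sampler

This section describes a way to move a simulated future to a nearby starting state, and then builds the sampler from it.

**Moving a future.** Given kernels $p_0,\dots,p_{n-1}$, let $P_s$ be the law of the inputs when $s_0=s$, $y_t\sim p_t(\cdot\mid s_t)$ and $s_{t+1}=F(s_t,y_t)$. Under shared noise, the effect of changing $s$ can grow exponentially in time. It decays exponentially if the whole future is transported at once.

**Lemma 1 (Transport of futures).** *Suppose Assumption 1 holds and every $p_t$ satisfies (1). For all $s,s'$ there is a coupling $(Y,Y')$ of $P_s$ and $P_{s'}$, measurable in $(s,s')$, with*
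$$\|Y_t-Y'_t\|_{L^4}\le C\kappa^t d(s,s')\qquad(0\le t<n).$$
*If $A$ is compact, the bound holds almost surely. The constants do not depend on $n$.*

The proof is in Appendix A.

**Cutting the rollout into blocks.** Put $q(y)=\frac12e^{-K(1+|y|)}\nu(y)$ and $\alpha=\int q$. Since $q\le p/2$, we can write
$$p=\alpha p^{(1)}+(1-\alpha)p^{(0)},\qquad p^{(1)}=\frac q\alpha,\qquad p^{(0)}=\frac{p-q}{1-\alpha}.$$
The kernel $p^{(1)}$ ignores the state. Both kernels satisfy (1) with a larger constant. For $p^{(0)}$, this holds because $p/2\le p^{(0)}\le2p$ and $u\mapsto\log(e^u-q)$ is 2-Lipschitz where $e^u\ge2q$.

Given $\tau^h$, draw independent *marks* $I_t\in\{0,1\}$ with $\Pr(I_t=1\mid\tau^h)=q(y_t)/p(y_t\mid s_t)$. The joint law of the rollout and the marks is the same as if we first drew i.i.d. $\mathrm{Bernoulli}(\alpha)$ marks and then ran the target with $y_t\sim p^{(I_t)}(\cdot\mid s_t)$.

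Call $t$ a *cut* if $t=0$, or if $L$ divides $t$, $t+L\le T$, and $I_t=\dots=I_{t+L-1}=1$. The cuts divide $\{0,\dots,T-1\}$ into *blocks* $[b,e)$. For $t$ in such a block, let $P^t_s$ be the simulator's law of $(y_t,\dots,y_{e-1})$, started from $s_t=s$ with the kernels $p^{(I_t)},\dots,p^{(I_{e-1})}$.

**Removing the model errors backward in time.** At step $t$ the target moves to $s_{t+1}$, whereas the simulator would move to $F(s_t,y_t)$. The sampler removes these discrepancies one at a time, starting with the last.

> **Algorithm 1: Shadowing sampler.**
>
> **Input:** a target rollout $\tau^h$.
>
> 1. Compute the inputs $y_t=a_t-k(s_t)$, draw the marks, and form the blocks.
> 2. For each block $[b,e)$, set $Z\leftarrow(y_{e-1})$. For $t=e-2$ down to $b$:
>    - Let $(Y,Y')$ be the coupling of $P^{t+1}_{s_{t+1}}$ and $P^{t+1}_{F(s_t,y_t)}$ from Lemma 1.
>    - Replace $Z$ by a draw of $Y'$ given $Y=Z$, and then prepend $y_t$.
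>
>    Set $(y'_b,\dots,y'_{e-1})\leftarrow Z$.
> 3. Run the simulator from $s'_0=s_0$ with actions $a'_t=k(s'_t)+y'_t$.
>
> **Output:** the resulting rollout $\tau^l$.

The algorithm takes an ordinary on-policy rollout as input. It uses neither the target's transition kernel nor the size of the gap.

## 5 Theoretical Analysis of Correlated Sampling

Unbiasedness needs no assumption on the target. The quantitative bounds use the following two.

**Assumption 3 (Dynamics Gap).** For some $\epsilon\in(0,1]$, every target transition satisfies $d(s_{t+1},f(s_t,a_t))\le\epsilon$ almost surely.

**Assumption 4 (Mixing Target).** The target's closed-loop state kernel $Q$ satisfies $\mathrm{TV}(Q^K(s,\cdot),Q^K(s',\cdot))\le\frac12$ for all $s,s'$.

The target may be stochastic or discontinuous.

**Theorem 1 (Exact shadowing).** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

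*(a) For every target, $\tau^l$ has exactly the law of an on-policy simulator rollout.*

*(b) Under Assumption 3, $\big\|d(s_t,s'_t)+|a_t-a'_t|\big\|_{L^4}\le C\epsilon$ for all $t<T$. If $A$ is compact, the bound holds almost surely.*

*(c) Under Assumptions 3 and 4, $\mathrm{Var}(g^h-g^l)\le C\epsilon^2/T$.*

**Theorem 2 (Stepwise samplers).**

*(a) Under Assumptions 1–4, there is a stepwise sampler that does not use the target's kernel and has $\mathrm{Var}(g^h-g^l)\le C\epsilon/T$.*

*(b) There are a fixed simulator, policy and reward, and for each $\epsilon\in(0,1/20]$ a deterministic target, that satisfy Assumptions 1–4 with absolute constants and have the following properties for every $\gamma\in[0,1)$:*

- *$1/(CT)\le\mathrm{Var}(g^h)=\mathrm{Var}(g^l)\le C/T$;*
- *shared action noise gives $|\rho|\le C\log(1/\epsilon)/T$;*
- *if $T\ge2\lceil\log_{7/5}(40/\epsilon)\rceil$, every stepwise sampler has $1-\rho^2\ge\epsilon/C$.*

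**Theorem 3 (All estimators).** *There are a fixed simulator, policy and reward with the following property. For all $\epsilon\in(0,1]$, $T\ge2$ and $N\ge1$, and every estimator $\hat g$ that knows the simulator and observes $N$ on-policy target rollouts, some target satisfying Assumptions 1–4 with absolute constants has*
$$\mathbb E|\hat g-\mathbb E g^h|^2\ge\frac{\epsilon^2}{CNT}.$$

**Proof Sketch.** In Algorithm 1, the current sequence $Z$ always has the simulator's law given the target's past. An input is moved once for each earlier discrepancy in its block, and these moves form a geometric series. The blocks make the dependence local, which yields the factor $1/T$.

For Theorem 2(b), expanding dynamics multiply the mean distance between nearby, stepwise coupled states by a factor above one. The gap adds order $\epsilon$ at each step. Only large separations can offset this growth, so the mean *squared* distance is at least of order $\epsilon$. Theorem 3 reduces to estimating the bias of a coin. Complete proofs are in Appendices B–D.

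By Theorems 1 and 3, MFPG with Algorithm 1 and the fixed coefficient $c=-1$ is unbiased and minimax optimal up to a constant. By Theorem 2, no choice of per-step reparameterization attains this rate.

## 6 A Separating Example

This section gives the instance of Theorem 2(b).

**Task setting.** The state is an angle $x\in\mathbb T$, with $x_0=0$. The action is $(\xi,\eta)\in\mathbb T\times\mathbb R^2$. With $\phi(x)=(\cos x,\sin x)^\top$ and $\theta\in\mathbb R^{2\times2}$, the policy draws independently
$$\xi\sim\mathcal N(0,\tfrac1{25})\bmod2\pi,\qquad\eta\sim\mathcal N(\theta\phi(x),I_2).$$
The reward is $r(\eta)=\cos\eta^1-\cos\eta^2$. We evaluate the gradient at $\theta=0$, where $\psi=\eta\phi(x)^\top$. The two environments differ by a small actuator nonlinearity:
$$x'_{t+1}=2x'_t+\xi'_t,\qquad x_{t+1}=2x_t+\xi_t+\epsilon\sin2\xi_t.$$

Assumptions 1–3 hold with $k(x)=(-2x,0)$ and $L=1$, since the wrapped Gaussian density is smooth and positive. The map $\xi\mapsto\xi+\epsilon\sin2\xi$ is a circle diffeomorphism with derivative in $[0.9,1.1]$. Hence the target's transition density is bounded below, which gives Assumption 4.

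**Scalar and gradient correlation.** Liu et al. (2026a) fit $c$ to the scalar losses $\frac1T\sum_tG_t\log\pi_\theta(a_t\mid s_t)$. In this example, at $\theta=0$, the losses depend only on the actions. Shared noise makes them equal, so their correlation is $1$ and the prescribed coefficient is $-1$. Yet
$$\mathrm{Var}(g^h-g^l)=2(1-\rho)\mathrm{Var}(g^h),$$
so over long horizons the gradient variance nearly doubles. Scalar correlation therefore does not control gradient variance, which is why we define $\rho$ on gradients.

## 7 Conclusions

For deadbeat-controllable simulators, regular policies and mixing targets, we have determined the best worst-case variance reduction in terms of the dynamics gap. Over horizons of order $\log(1/\epsilon)$ or longer, stepwise sampling leaves variance of order $\epsilon/T$. Looking ahead leaves order $\epsilon^2/T$ without bias, and no estimator does better.

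**Limitations & future work.** Algorithm 1 establishes what is statistically possible. Its transports use the simulator's input densities and their marginals, and we give no efficient implementation. The constants can be very large when the policy noise is small or the dimension is high. Stochastic simulators, discrete actions, and systems without a deadbeat controller are not covered.

## Appendix A: Proof of Lemma 1

We construct a flow from $P=P_s$ to $P'=P_{s'}$ and bound each coordinate of its velocity. We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1):

> Let $(\mu^u)_{u\in[0,1]}$ be a weakly continuous curve of probability measures on a Euclidean space. Suppose $\partial_u\mu^u+\mathrm{div}(v^u\mu^u)=0$ in distributions, for a Borel field with $\int_0^1\!\int|v^u|^2d\mu^u\,du<\infty$. Then there is a random absolutely continuous path with $Y(u)\sim\mu^u$ for all $u$ and $\dot Y(u)=v^u(Y(u))$ for almost every $u$.

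**Notation.** Identify each circle with $[-\pi,\pi)$ and extend densities by zero. Euclidean distance then dominates distance in $A$. We identify laws with their densities and put $\delta=\min(1,d(s,s'))$.

Write $W_t$ for any function of the form
$$\exp\big(C(1+|y_t|+\dots+|y_{t+L-1}|)\big),$$
with indices above $n-1$ omitted, and put $\overline W_t=W_tW_{t+1}$. By (1), each moment of these functions is bounded under $P$ and $P'$, uniformly in $t$ and $n$.

Let $P^t_z$ be the density of $y_{\ge t}$ given $s_t=z$. Only its first $L$ factors depend on $z$, so
$$P^t_z\le W_tP^t_{z'}\quad\text{for all }z,z'.\tag{2}$$

**Step 1: the difference of the laws is forgotten.** Put $\sigma=P'-P$. Then $|\sigma|\le\delta W_0P$. For $d(s,s')\ge1$, this follows from (2). Otherwise, under common inputs the first $L$ states differ by at most $C\delta$ and later states agree. So (1) gives $|\log(P'/P)|\le C\delta\sum_{i<L}(1+|y_i|)$, and we apply $|e^u-1|\le|u|e^{|u|}$.

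Let $\sigma_t(y_{\ge t})=\int\sigma\,dy_{<t}$, so that $\sigma_0=\sigma$ and $\sigma_n=0$. We claim that
$$|\sigma_t|\le\delta\kappa^tW_tP^t_z\quad\text{for every }z.\tag{3}$$
For $t<L$, integrate $|\sigma|\le\delta W_0P$ over $y_{<t}$ and use (2).

For $t\ge L$, let $\mu_t,\mu'_t$ be the laws of the state at time $t$ from the two starting points. Then $\sigma_t=\int P^t_{z'}\,(\mu'_t-\mu_t)(dz')$. The state at time $L$ is the same function of the inputs in both cases, so $\mathrm{TV}(\mu_L,\mu'_L)\le\int|\sigma|\le C\delta$.

Every kernel dominates $e^{-K(1+|y|)}\nu(y)$. Two copies of the chain can therefore be given the same next $L$ inputs with probability at least $1/C$, after which their states agree. Hence $\mathrm{TV}(\mu_t,\mu'_t)\le C\delta\kappa^t$, and (2) gives (3).

**Step 2: one input at a time.** Let $P(y_{<t})$ and $P(y_{\le t})$ denote marginal densities, and define
$$\Lambda_t=P(y_{<t})\,\sigma_t(y_{\ge t})-P(y_{\le t})\,\sigma_{t+1}(y_{>t}).$$
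The sum telescopes to $\sum_{t<n}\Lambda_t=\sigma$. Both terms integrate over $y_t$ to $P(y_{<t})\sigma_{t+1}(y_{>t})$, so $\int\Lambda_t\,dy_t=0$.

Apply (3) to the two terms with $z=s_t$ and $z=s_{t+1}$, the states reached from $s$. This gives $|\Lambda_t|\le\delta\kappa^t\overline W_tP$.

Only the factors of $P$ with indices $t,\dots,t+L$ depend on $y_t$. Replacing each of them by $\nu$ produces a function $\nu(y_t)R_t$, where $R_t$ does not depend on $y_t$. By (1), this function is within a factor $\overline W_t$ of $P$. Thus
$$|\Lambda_t|\le\delta\kappa^t\overline W_t\,\nu(y_t)R_t.\tag{4}$$

**Step 3: a flux for each input.** Suppose a function $\Lambda$ on $A$ has integral zero and $|\Lambda|\le e^{b|y|}\nu$. We show that $\Lambda=-\mathrm{div}\,\Phi$ with $|\Phi|\le e^{b'(1+|y|)}\nu$, where $b'$ depends only on $b$ and $m$.

For $m=1$, take $\Phi(y)=\int_y^\infty\Lambda=-\int_{-\infty}^y\Lambda$. On a circle, $\Phi$ is bounded and vanishes outside $[-\pi,\pi]$. On a line, for $y\ge0$,
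$$|\Phi(y)|\le e^{by}\nu(y)\int_0^\infty e^{bu-u^2/2}\,du,$$
and the second formula for $\Phi$ handles $y<0$.

For general $m$, put $\Pi_i\Lambda=\nu(y^1)\cdots\nu(y^i)\int\Lambda\,dy^1\cdots dy^i$. Then $\Lambda=\sum_{i=1}^m(\Pi_{i-1}-\Pi_i)\Lambda$. The $i$-th term has integral zero in $y^i$ and is bounded by a constant times $e^{b\sum_j|y^j|}\nu$. Apply the one-dimensional formula to it in that coordinate.

Now apply this construction to $\Lambda_t$ in the variable $y_t$, with the other inputs fixed. By (4), we obtain a Borel field $\Phi_t$ with
$$\Lambda_t=-\mathrm{div}_{y_t}\Phi_t,\qquad|\Phi_t|\le\delta\kappa^t\overline W_tP.$$

**Step 4: the coupling.** Let $\mu^u=P+u\sigma$ and $v^u_t=\Phi_t/\mu^u$ for $u\in[0,1]$. The continuity equation holds because $\sum_t\Lambda_t=\sigma$. By (2), $\mu^u\ge P/W_0$, and so
$$|v^u_t|\le\delta\kappa^tW_0\overline W_t.$$
The superposition principle gives $Y(0)\sim P$ and $Y(1)\sim P'$. By Minkowski's inequality,
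$$\|Y_t(1)-Y_t(0)\|_{L^4}\le\int_0^1\|v^u_t\|_{L^4(\mu^u)}\,du\le C\delta\kappa^t.$$
If $A$ is compact, the functions $W_t$ are bounded and the estimate holds almost surely.

Finally, $P_s$ is continuous in total variation by Step 1. The couplings satisfying the stated bounds therefore form nonempty compact sets whose graph over $(s,s')$ is closed. Such a family admits a Borel selection. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Condition on all the marks $I$, and put $\mathcal F_t=\sigma(s_0,y_0,\dots,s_t)$. In a block $[b,e)$, let $Z^t$ be the value of $Z$ when its first entry is $y_t$. We show by backward induction that, given $\mathcal F_t$, the sequence $Z^t$ has law $P^t_{s_t}$.

This holds for $t=e-1$. Suppose it holds for $t+1$. Both $s_{t+1}$ and $F(s_t,y_t)$ are $\mathcal F_{t+1}$-measurable. So, given $\mathcal F_{t+1}$, the sequence $Z^{t+1}$ and its replacement have exactly the joint law from Lemma 1. In particular, the replacement has law $P^{t+1}_{F(s_t,y_t)}$, which depends only on $(s_t,y_t)$. Since $y_t\sim p^{(I_t)}(\cdot\mid s_t)$ given $\mathcal F_t$, prepending $y_t$ gives the law $P^t_{s_t}$.

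The outputs of earlier blocks are functions of $\mathcal F_b$ and their own independent randomness. Given those outputs and $\mathcal F_b$, the present block therefore has law $P^b_{s_b}$. This equals $P^b_{s'_b}$. Indeed, for $b=0$ the states agree. For $b>0$ the first $L$ kernels ignore the state, so by Assumption 1 the law $P^b_s$ does not depend on $s$.

Thus, given $I$ and $s_0$, the sequence $y'$ has the simulator's law with kernels $p^{(I_t)}$. Averaging over the i.i.d. marks gives the simulator's law with kernel $p$.

**Part (b).** Entry $u$ of $Z$ starts as $y_u$. At each step $t<u$ in its block, it moves by at most $C\kappa^{u-t-1}\epsilon$ in conditional $L^4$ norm. Summing gives
$$\mathbb E\big[|y_u-y'_u|^4\mid I\big]\le C\epsilon^4.\tag{5}$$
For compact $A$, the same sum gives $|y_u-y'_u|\le C\epsilon$ almost surely.

For $t\ge L$, the state $s'_t$ results from running the inputs $y'_{t-L},\dots,y'_{t-1}$ from any state, and in particular from $s_{t-L}$. For $t<L$, both rollouts start at $s_0$. The Lipschitz property of $F$ and Assumption 3 give
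$$d(s_t,s'_t)\le C\Big(\epsilon+\sum_{u=t-L}^{t-1}|y_u-y'_u|\Big),\tag{6}$$
with negative indices omitted. This inequality holds for any sampler with $s'_0=s_0$. Since $k$ is Lipschitz, (5) and (6) prove (b).

**Part (c).** Represent the sampler's randomness by i.i.d. variables $U_t$, and put $\Xi_t=(s_t,y_t,I_t,U_t)$. Call a sampler *local* if $s'_0=s_0$ and each $y'_u$ is a function of the endpoints of its block and the variables $\Xi_t$ in that block. Let $B_u$ be the length of that block.

**Lemma 2.** *Under Assumptions 1–4, suppose a local sampler satisfies, for some $D\ge\epsilon^2$,*
$$\mathbb E\big[(1+|y_t|)^2|y_u-y'_u|^2\mid I\big]\le DB_u\quad\text{for all }t,u.$$
*Then $\mathrm{Var}(g^h-g^l)\le CD/T$.*

*Proof.* Write
$$T(g^h-g^l)=\sum_{j\ge0}\gamma^j\sum_{t<T-j}\Delta_{t,j},\qquad\Delta_{t,j}=(r_{t+j}-r'_{t+j})\psi_t+r'_{t+j}(\psi_t-\psi'_t).$$
By Assumption 2 and (6),
$$|\Delta_{t,j}|\le C(1+|y_t|)\Big(\epsilon+\sum_{u=t-L}^{t+j}|y_u-y'_u|\Big).$$

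In this proof, also count all integers below $0$ or at least $T$ as cuts. Let $n_{t,j}$ be the least $n\ge0$ for which both $[t-L-n,\,t-L]$ and $[t+j+1,\,t+j+1+n]$ contain a cut. Disjoint groups of $L$ marks are independent, so $\Pr(n_{t,j}=n)\le C\kappa^n$.

Fix $j,n$ and put $H_t=\Delta_{t,j}\mathbf 1\{n_{t,j}=n\}$. By locality and Assumption 1, $H_t$ is a function of $\Xi$ on the window $[t-L-n,\ t+j+n+L]$, which has length $w=j+2n+2L+1$. On the event $\{n_{t,j}=n\}$, every relevant block lies in this window. The event depends only on $I$, so Cauchy–Schwarz and the hypothesis give
$$\mathbb E|H_t|^2\le CDw^3\kappa^n.$$

We now use Ibragimov's (1962) inequality. If $|\Pr(E_2\mid E_1)-\Pr(E_2)|\le\varphi$ for all $E_1\in\sigma(X)$ of positive probability and all $E_2\in\sigma(Y)$, then $|\mathrm{Cov}(X,Y)|\le2\sqrt\varphi\,\|X\|_{L^2}\|Y\|_{L^2}$. The vector version follows by summing over coordinates and applying Cauchy–Schwarz.

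By Assumption 4, windows of $\Xi$ separated by $i$ steps have $\varphi\le C\kappa^i$. For overlapping windows we use Cauchy–Schwarz. Therefore
$$\mathrm{Var}\Big(\sum_tH_t\Big)\le CTw\max_t\mathbb E|H_t|^2\le CTDw^4\kappa^n.$$
Adding standard deviations over $j$ and $n$,
$$\sqrt{\mathrm{Var}\big(T(g^h-g^l)\big)}\le C\sqrt{TD}\sum_{j,n\ge0}\gamma^j\kappa^{n/2}(j+2n+2L+1)^2\le C\sqrt{TD}.\qquad∎$$

Algorithm 1 is local. By (5) and Cauchy–Schwarz, it satisfies the hypothesis of Lemma 2 with $D=C\epsilon^2$. This proves (c). ∎

## Appendix C: Proof of Theorem 2

### C.1 The upper bound

Use the same marks and set $s'_0=s_0$. At time $t$, maximally couple $p^{(I_t)}(\cdot\mid s_t)$ and $p^{(I_t)}(\cdot\mid s'_t)$. That is, keep $y'_t=y_t$ with probability
$$\min\big(1,\ p^{(I_t)}(y_t\mid s'_t)/p^{(I_t)}(y_t\mid s_t)\big),$$
and otherwise draw $y'_t$ from the normalized positive part of $p^{(I_t)}(\cdot\mid s'_t)-p^{(I_t)}(\cdot\mid s_t)$.

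This sampler is stepwise. It is also local, because it copies the first $L$ inputs of every block other than the first, and these inputs determine the simulator's state.

Condition on $I$. Let $E_v$ be the event that $v$ is the first time in its block with $y_v\ne y'_v$. In a block $[b,e)$ with $b>0$, this requires $v\ge b+L$. Whenever $E_v$ is still possible at time $v$, the inputs in the sum (6) agree, so $d(s_v,s'_v)\le C\epsilon$.

Given such a past, the sub-densities of $y_v$ and $y'_v$ on $E_v$ are at most
$$|p^{(I_v)}(y\mid s_v)-p^{(I_v)}(y\mid s'_v)|\le C\epsilon\,e^{C|y|}\nu(y).$$
Put $m_t=1+|y_t|+|y'_t|$. At every time, $m_t$ has bounded fourth moment given the past. Conditioning successively, we get $\mathbb E[m_t^4\mathbf 1_{E_v}\mid I]\le C\epsilon$ in each of the cases $t<v$, $t=v$ and $t>v$.

If $y_u\ne y'_u$, then $E_v$ occurs for some $v$ in the block of $u$. Hence
$$\mathbb E\big[(1+|y_t|)^2|y_u-y'_u|^2\mid I\big]\le\tfrac12\sum_v\mathbb E\big[(m_t^4+m_u^4)\mathbf 1_{E_v}\mid I\big]\le C\epsilon B_u.$$
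Lemma 2 with $D=C\epsilon$ proves (a).

### C.2 Variance and shared noise in the example

Consider the instance of Section 6. The reward is even in each coordinate and changes sign when the coordinates are swapped. For $\eta\sim\mathcal N(0,I_2)$, it follows that
$$\mathbb E r=0,\qquad\mathbb E[r\eta]=\mathbb E[r^2\eta]=0,\qquad\mathbb E[r^2\eta\eta^\top]=\beta I_2\quad\text{with }\beta>0.\tag{7}$$

We have $Tg^h=\sum_tG_t\eta_t\phi(x_t)^\top$, and the sequence $(\eta_t)$ is independent of $(x_t)$. Flipping the sign of $\eta_t$ leaves all rewards unchanged. So the terms have mean zero and are orthogonal. The same holds in the simulator, and therefore
$$T^2\mathrm{Var}(g^h)=T^2\mathrm{Var}(g^l)=\sum_tw_t,\qquad w_t=\mathbb E[G_t^2|\eta_t|^2]\in\Big[2\beta,\ \frac8{(1-\gamma)^2}\Big].$$

Under shared noise the two rollouts take the same actions. The same calculation gives
$$T^2\mathrm{Cov}(g^h,g^l)=\sum_tw_t\,\mathbb E\cos(x_t-x'_t).$$
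Here $x_t-x'_t=\epsilon\sum_{j<t}2^j\sin2\xi_{t-1-j}$. Thus $\mathbb E\cos(x_t-x'_t)=\prod_{j<t}\chi(2^j\epsilon)$, where $\chi$ is the characteristic function of the symmetric variable $\sin2\xi$.

This variable has a density, so $\sup_{|u|\ge1}|\chi(u)|<1$. The product therefore decays geometrically once $t>\log_2(1/\epsilon)$. Summing over $t$ gives $|\rho|\le C\log(1/\epsilon)/T$.

### C.3 The lower bound for stepwise samplers

Fix any stepwise sampler with filtration $(\mathcal G_t)$. Put
$$z_t=e^{2ix_t},\qquad z'_t=e^{2ix'_t},\qquad d_t=|z_t-z'_t|=2|\sin(x_t-x'_t)|.$$

**Step 1: the states must separate.** Let $\lambda_\epsilon=\mathbb E\cos(2\xi+2\epsilon\sin2\xi)$. By the symmetry of $\xi$ and the stepwise property,
$$\mathbb E[z_{t+1}\mid\mathcal G_t]=\lambda_\epsilon z_t^2,\qquad\mathbb E[z'_{t+1}\mid\mathcal G_t]=\lambda_0z_t'^2.$$
We have $\lambda_0=e^{-2/25}>0.923$ and $b_0:=2\mathbb E\sin^22\xi=1-e^{-8/25}\in(0.273,0.274)$. Taylor's theorem gives $|\lambda_0-\lambda_\epsilon-b_0\epsilon|\le b_0\epsilon^2$. For $\epsilon\le1/20$, it follows that $\lambda_\epsilon\ge0.9$ and $\lambda_0-\lambda_\epsilon\ge\epsilon/4$.

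Also $|z_t^2-z_t'^2|=d_t|z_t+z'_t|\ge d_t(2-d_t)$. By Jensen's inequality and $\sqrt{a^2+b^2}\ge\frac35a+\frac45b$,
$$\begin{aligned}\mathbb E[d_{t+1}\mid\mathcal G_t]&\ge|\lambda_\epsilon z_t^2-\lambda_0z_t'^2|\\&=\sqrt{(\lambda_0-\lambda_\epsilon)^2+\lambda_0\lambda_\epsilon|z_t^2-z_t'^2|^2}\\&\ge0.15\,\epsilon+0.72\,d_t(2-d_t).\end{aligned}$$
Hence
$$\mathbb E d_{t+1}\ge\tfrac\epsilon7+\tfrac75\mathbb E d_t-\mathbb E d_t^2.\tag{8}$$

Let $n=\lceil\log_{7/5}(40/\epsilon)\rceil$ and $t\le T-n$. Multiply (8) at time $t+j$ by $(5/7)^{j+1}$ and sum over $0\le j<n$. The first moments telescope and lie in $[0,2]$, so
$$\sum_{j<n}(5/7)^{j+1}\,\mathbb E d_{t+j}^2\ge\frac{5\epsilon}{49}-2(5/7)^n\ge\frac\epsilon{20}.$$
Now sum over $0\le t\le T-n$. Each $\mathbb E d_u^2$ receives total weight at most $5/2$. For $T\ge2n$, we obtain
$$\sum_{t<T}\mathbb E d_t^2\ge\frac{T\epsilon}{100}.\tag{9}$$

**Step 2: separation costs gradient variance.** Regroup the gradient by reward time:
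$$Tg^h=\sum_tM_t,\qquad M_t=r(\eta_t)\big(\eta_t\phi(x_t)^\top+\Gamma_t\big),\qquad\Gamma_t=\sum_{u<t}\gamma^{t-u}\eta_u\phi(x_u)^\top.$$
Define $M'_t$ and $\Gamma'_t$ in the same way for the simulator. By (7) and the stepwise property, both $M_t$ and $M'_t$ have conditional mean zero given $\mathcal G_t$. For every $c\in\mathbb R$, it follows that
$$T^2\mathrm{Var}(g^h+cg^l)=\sum_t\mathbb E\|M_t+cM'_t\|_F^2.$$

Choose $\mathcal G_t$-measurable unit vectors $\mathbf u,\mathbf v\in\mathbb R^2$ with $\mathbf v\perp\phi(x'_t)$ and $\mathbf u\perp\Gamma'_t\mathbf v$. Then $\mathbf u^\top M'_t\mathbf v=0$, whatever the value of $\eta'_t$. By (7),
$$\begin{aligned}\mathbb E\big[\|M_t+cM'_t\|_F^2\mid\mathcal G_t\big]&\ge\mathbb E\big[(\mathbf u^\top M_t\mathbf v)^2\mid\mathcal G_t\big]\\&=\beta\langle\phi(x_t),\mathbf v\rangle^2+\mathbb E[r^2]\,(\mathbf u^\top\Gamma_t\mathbf v)^2\\&\ge\beta d_t^2/4.\end{aligned}$$
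With (9), this gives $(1-\rho^2)\mathrm{Var}(g^h)\ge\beta\epsilon/(400T)$. Since $\mathrm{Var}(g^h)\le C/T$, we conclude that $1-\rho^2\ge\epsilon/C$. ∎

## Appendix D: Proof of Theorem 3

Let $S=\mathbb T$ and $x_0=\pi/2$. The action is $(\xi,\eta)\in\mathbb T\times\mathbb R$, with $\xi$ uniform and, independently, $\eta\sim\mathcal N(\theta\cos x,1)$. The reward is $\sin\eta$, and we evaluate the gradient at $\theta=0$. The simulator is $x'_{t+1}=\xi'_t$.

For $\vartheta\in[0,1]$, consider the target
$$x_{t+1}=\xi_t-\epsilon\zeta_t\sin\xi_t,\qquad\zeta_t\ \text{i.i.d. Bernoulli}(\vartheta).$$
Assumptions 1–3 hold with $k=0$ and $L=1$. Assumption 4 holds because the next state is independent of the current one.

For $t\ge1$, we have $\mathbb E\cos x_t=\vartheta J_1(\epsilon)$, where $J_1$ is the Bessel function
$$J_1(\epsilon)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(\xi-\epsilon\sin\xi)\,d\xi\ge\frac\epsilon2-\frac{\epsilon^3}{16}\ge\frac\epsilon4.$$
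Future rewards have mean zero given the past, and $\mathbb E[\eta\sin\eta]=e^{-1/2}$. Therefore
$$\mathbb E g^h=a\vartheta,\qquad a=\frac{T-1}T\,e^{-1/2}J_1(\epsilon)\ge\frac\epsilon{14}.$$

The $N$ rollouts can be generated from $NT$ independent $\mathrm{Bernoulli}(\vartheta)$ variables and randomness that does not depend on $\vartheta$. So $\hat g/a$ is a randomized estimator of $\vartheta$ from $NT$ coin tosses.

The minimax squared error for a Bernoulli mean from $n$ tosses is $1/(4(1+\sqrt n)^2)\ge1/(16n)$ (Hodges & Lehmann, 1950). Hence
$$\sup_{\vartheta\in[0,1]}\mathbb E|\hat g-\mathbb E g^h|^2\ge\frac{a^2}{16NT}\ge\frac{\epsilon^2}{3136\,NT}.\qquad∎$$
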